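\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Deceptive Information Retrieval with Labeled Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In deceptive information retrieval (DIR), a user downloads one of $K\geq2$ files from $N\geq2$ non-colluding databases, and wants each database's guess of the file index to be wrong with probability $1-\frac1K+d$. We give a short proof of the achievability theorem of Vithana and Ulukus. We use their model, in which the databases keep no history, know only the combined distribution of real and dummy queries, and apply the MAP rule, and in which only downloads are charged. The proof separates deception from retrieval. The user runs an unmodified private information retrieval (PIR) scheme and attaches a file index to each query as a label. Dummy queries make the databases trust the label, and real queries carry a false label often enough to give deception $d$. For file lengths divisible by $N-1$, this achieves the PIR capacity multiplied by $\frac{K-1}{K-1+2Kd}$, for every $0\leq d\leq\frac1K$. The range contains that of the original theorem, and on the original range the rate is strictly higher whenever $d>0$.
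\end{abstract}

\section{Introduction}

A request for a file ordinarily tells the server which file is wanted. Private information retrieval (PIR) \cite{Chor} removes this disclosure by spreading the request over several databases. With $N$ non-colluding databases and $K$ files, the best possible rate is \cite{SunJafar}
\begin{align}\label{cap}
C=\frac{1-1/N}{1-1/N^K},
\end{align}
and a database that guesses a uniformly chosen file index errs with probability $1-\frac1K$. Weakly private schemes \cite{Lin,Samy} accept a smaller error probability in exchange for a smaller download. Deceptive information retrieval (DIR), introduced by Vithana and Ulukus \cite{VU}, asks for an error probability that exceeds $1-\frac1K$ by a prescribed amount $d$.

Dummy requests have a history as a means of hiding a user's interests \cite{forgery,Toledo}. In \cite{VU} they are used to mislead. The user follows a real query with dummy queries that point to the required file. A database that remembers no past queries and knows only their combined statistics then draws the wrong conclusion from the real one. The main theorem of \cite{VU} gives an achievable rate for $0\leq d<\frac{(K-1)(N-1)}{K(N^K-N)}$. Its proof, the only one we know of, reweights the query table of a PIR scheme so that certain queries have prescribed likelihood ratios. It then computes the error probability for each type of query, and finds the distribution of the number of dummy queries from the KKT conditions of an optimization problem.

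Our proof leaves the PIR scheme unchanged and adds to each query a \emph{label} in $\{1,\dotsc,K\}$. The PIR part of a query says nothing about the required file, so the prediction depends on the label alone. One inequality shows that the databases always predict the label. Their error probability is therefore the probability that the real label is false, which the user sets directly. No classification of queries and no optimization is needed. In the same model, the argument reaches every $d\leq\frac1K$, at a download cost that is affine in $d$.

The model, and the idea of dummy queries that point to the true file, are from \cite{VU}. The PIR scheme is the code of Tian, Sun and Chen \cite{TSC} with a random cyclic shift of the databases; we verify the properties we need. The real label is a form of Warner's randomized response \cite{Warner}, biased away from the truth. What we add is the use of a separate label to carry all of the deception.

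\section{Problem Formulation and System Model}\label{model}

We recall the model of \cite{VU}. Each of $N\geq2$ non-colluding databases holds the same $K\geq2$ independent files $W_1,\dotsc,W_K$, each uniform on $\mathbb F_q^L$. As in the scheme of \cite{VU}, $L$ is a multiple of $N-1$. The files are refreshed independently over time, and a database retains nothing from earlier time instances.

The required index $\theta$ is uniform on $\{1,\dotsc,K\}$. The index and the queries are independent of the files, and each answer is a function of the query and the current files. When the requirement arises, the user sends a \emph{real} query to each database and must decode $W_\theta$ from the answers. At each of $M$ distinct later times, the user sends a \emph{dummy} query to each database. The number $M$ may be random, and is independent of $\theta$.

Database $n$ does not distinguish real queries from dummy ones. It knows only the combined distribution
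\begin{align}\label{mix}
P(Q_n=\tilde Q\mid\theta=k)=\beta P_{\rm real}(Q_n=\tilde Q\mid\theta=k)+(1-\beta)P_{\rm dummy}(Q_n=\tilde Q\mid\theta=k),
\end{align}
where $\beta=\mathbb E\big[\frac1{M+1}\big]$ is the probability that a query drawn uniformly from the $M+1$ queries of a requirement is the real one \cite[(49), (52)]{VU}. On receiving $\tilde Q$, it outputs the maximum a posteriori (MAP) estimate $\hat\theta$. Since the prior is uniform, this is an index $k$ that maximizes \eqref{mix}. Let $P_e$ be the probability that $\hat\theta\neq\theta$ on the real query. The deception is
\begin{align}
D=P_e-\Big(1-\frac1K\Big),
\end{align}
and level $d$ is achieved if $D=d$ at every database.

The download cost $D_L$ is the expected number of symbols downloaded per requirement, real and dummy together, divided by $L$.\footnote{In \cite{VU} the cost is written as $H(A_{1:N})/L$, where $A_{1:N}$ collects the answers, and is evaluated by this count.} The rate is $1/D_L$. Uploads are not charged.

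\section{Main Result}

The theorem to be proved is the following.

\begin{theorem}[{\cite[Theorem 1]{VU}}]\label{thm:VU}
In the model of Section~\ref{model}, every deception level $0\leq d<\frac{(K-1)(N-1)}{K(N^K-N)}$ is achievable at the rate $R$ given by
\begin{align}\label{rate}
\frac1R=\frac{1+\frac{N^K-N}{N-1}e^\epsilon}{1+(N^{K-1}-1)e^\epsilon}+\frac{N}{N-1}\big(2u-u(u+1)\alpha\big),
\end{align}
where $u=\lfloor1/\alpha\rfloor$ and
\begin{align}\label{params}
e^\epsilon=\frac{dKN+(K-1)(N-1)}{dKN+(K-1)(N-1)-dKN^K},\qquad
\alpha=\frac{N+(N^K-N)e^\epsilon}{(N-1)e^{2\epsilon}+(N^K-N)e^\epsilon+1}.
\end{align}
\end{theorem}

We derive it from a stronger statement with a simpler formula.

\begin{theorem}\label{thm:new}
In the model of Section~\ref{model}, every deception level $0\leq d\leq\frac1K$ is achievable at the rate
\begin{align}
R^*=\frac{C}{1+2\tau},\qquad\text{where }\ \tau=\frac{Kd}{K-1},
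\end{align}
and at every smaller positive rate.
\end{theorem}

\begin{remark}
Since $P_e\leq1$, no scheme has deception above $\frac1K$, so Theorem~\ref{thm:new} covers all feasible nonnegative levels. At $d=\frac1K$, every database is wrong with probability one, and the rate is $\frac{K-1}{K+1}C$.
\end{remark}

\begin{remark}
At $d=0$ both rates equal $C$. At every other level covered by Theorem~\ref{thm:VU}, $R^*>R$ by \eqref{compare} below. For instance, $N=K=2$ and $d=\frac18$ give $R=\frac4{15}$ and $R^*=\frac49$.
\end{remark}

\section{DIR Scheme}

The user repeats a single operation, and varies only the label from one repetition to the next.

\begin{definition}[labeled round]\label{def:round}
Write each file $W_i$ as $N-1$ segments $W_i^1,\dotsc,W_i^{N-1}$ of equal length, and put $W_i^0=0$. In a \emph{round for file $k$ with label $J$}, the user draws a fresh uniform vector $V\in\mathbb Z_N^K$, independent of everything else, and sends database $n$ the query
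\begin{align}
Q_n=(V+n\,\mathbf e_k,\ J),\qquad n=1,\dotsc,N,
\end{align}
where $\mathbf e_k$ is the $k$th unit vector and addition is modulo $N$. A database that receives $(v,j)$ returns $\sum_{i=1}^KW_i^{v_i}$ if $v\neq0$. If $v=0$, this sum is known to be zero and nothing is returned.
\end{definition}

We first show the idea in the smallest case. The general proof does not depend on this example.

\subsection{Example: Two Databases and Two Files, $N=K=2$}

Here a round for $W_1$ requests either the pair $(W_1,\text{nothing})$ or the pair $(W_1+W_2,W_2)$, in a random order, and a round for $W_2$ is symmetric. In both cases each database sees each of the four possible requests with probability $\frac14$. A round costs $\frac32L$ symbols on average.

The user runs the real round with the label of the file that is \emph{not} required, and later runs two dummy rounds with the label of the required file. Two labels out of three are true, so the MAP estimate is the label. On the real query this estimate is always wrong. Hence $d=\frac12$ is achieved at cost $3\cdot\frac32$, that is, at rate $\frac29$.

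\subsection{Generalized DIR Scheme for Arbitrary $N$ and $K$}

Fix $0\leq d\leq\frac1K$, and note that $0\leq\tau\leq1$. When $\theta=k$, the user does the following.
\begin{enumerate}
\item \textbf{Real queries:} Run one round for file $k$, with a label $J$ drawn according to
\begin{align}\label{label}
P(J=j\mid\theta=k)=\begin{cases}\frac1K-d,&j=k,\\[2pt] \frac1K+\frac{d}{K-1},&j\neq k.\end{cases}
\end{align}
\item \textbf{Dummy queries:} Toss two independent coins, each showing heads with probability $\tau$. For each head, run one more round for file $k$ at a new later time, with label $k$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
\emph{Correctness.} As $n$ runs from $1$ to $N$, the $k$th coordinate of $V+n\,\mathbf e_k$ takes each value in $\mathbb Z_N$ once, and the other coordinates do not change. The real round therefore gives the user $Z+W_k^r$ for $r=0,\dotsc,N-1$, where $Z=\sum_{i\neq k}W_i^{V_i}$. Subtracting the value for $r=0$ from the others yields $W_k$.

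\emph{Download cost.} In every round, the vector received by a database is uniform on $\mathbb Z_N^K$ and independent of $\theta$ and the label. It is nonzero with probability $1-N^{-K}$, so a round has normalized cost $\frac{N}{N-1}(1-N^{-K})=\frac1C$. Hence
\begin{align}\label{cost}
D_L=\frac{1+\mathbb E[M]}{C}=\frac{1+2\tau}{C}.
\end{align}

\emph{Deception.} If $d=0$, the real query is independent of $\theta$, so every prediction rule has $D=0$. Let $d>0$. Since $M$ is the number of heads,
\begin{align}
\beta=(1-\tau)^2+\frac{2\tau(1-\tau)}{2}+\frac{\tau^2}{3}=1-\tau+\frac{\tau^2}{3}.
\end{align}
The second probability in \eqref{label} exceeds the first by $\tau$, and dummy labels are always true. By \eqref{mix}, for every query $(v,j)$ and every $k\neq j$,
\begin{align}
&P(Q_n=(v,j)\mid\theta=j)-P(Q_n=(v,j)\mid\theta=k)\nonumber\\
&\qquad=N^{-K}\big((1-\beta)-\beta\tau\big)=N^{-K}\,\frac{\tau^2(2-\tau)}{3}>0.\label{gap}
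\end{align}
Thus the label is the unique MAP estimate. By \eqref{label}, every database has $P_e=P(J\neq\theta)=1-\frac1K+d$, that is, $D=d$.

\emph{Smaller rates.} Add an independent random number of further dummy rounds. Its mean can be chosen to raise $D_L$ by any given amount. This does not increase $\beta$, so the difference in \eqref{gap} stays positive when $d>0$. The real round is unchanged, so $D=d$ still holds.
\end{proof}

It remains to compare the two rate formulas.

\begin{lemma}\label{lem}
If $d$ is in the range of Theorem~\ref{thm:VU}, then $d<\frac1{NK}$, and the quantity in \eqref{rate} satisfies $\frac1R\geq\frac1C+\frac{N}{N-1}\,2\tau$.
\end{lemma}

The proof is a direct substitution, carried out in the Appendix. Since $\frac{N}{N-1}>\frac1C$, the lemma gives
\begin{align}\label{compare}
\frac1R\geq\frac{1+2\tau}{C}=\frac1{R^*},
\end{align}
with strict inequality when $d>0$. So $d\leq\frac1K$ and $0<R\leq R^*$, and Theorem~\ref{thm:new} provides a scheme with deception exactly $d$ and rate exactly $R$. This proves Theorem~\ref{thm:VU}.\hfill$\square$

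\section{Discussion and Conclusions}

We proved the achievability theorem of \cite{VU} by letting a PIR scheme handle retrieval and a label handle deception. The analysis of the predictions reduces to the single inequality \eqref{gap}. We do not claim that $R^*$ is the optimal rate.

The label costs $\lceil\log_2K\rceil$ uploaded bits per query, which the model does not charge. One may nevertheless prefer queries that name a linear combination of segments and nothing else. If $q^{L/(N-1)}>K$, the label can be carried by the coefficients. Regard segments as elements of the field of that size, fix distinct nonzero elements $\gamma_1,\dotsc,\gamma_K$, and replace the query $(v,j)$ by a request for $\gamma_j\sum_iW_i^{v_i}$. The user divides by $\gamma_j$ and decodes as before. A nonzero request determines $(v,j)$, so the prediction on it is unchanged. The zero request has probability $N^{-K}$ for every $\theta$ and contributes no deception. For $d$ in the range of Theorem~\ref{thm:VU}, run the scheme with parameter $d/(1-N^{-K})$, which is at most $\frac1K$ because $d<\frac1{NK}$. The deception is then $d$ and the cost is $\frac1C+\frac{N}{N-1}2\tau$. By Lemma~\ref{lem}, this variant also reaches the rate $R$.

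Like the scheme of \cite{VU}, ours depends on the databases using the combined distribution \eqref{mix} and keeping no history. A database that knew the distribution of the real queries could always do at least as well as a blind guess. Two questions are left open here: the optimal rate in the present model, and the deception that is possible against databases that record past queries, an extension proposed in \cite{VU}.

\appendix

\section{Proof of Lemma~\ref{lem}}

Since $\frac{N^K-N}{N-1}=N+\dotsb+N^{K-1}\geq N(K-1)$, the assumed bound on $d$ gives $d<\frac1{NK}$.

Put $x=e^\epsilon$ and $S=N+(N^K-N)x$. In terms of $\tau$, the first equation of \eqref{params} reads
\begin{align}
x=\frac{N-1+\tau N}{N-1-\tau(N^K-N)}.
\end{align}
The denominator is positive by the bound on $d$, so $x\geq1$ and $S\geq N^K$. Clearing the denominator gives $(N-1)(x-1)=\tau S$. Therefore
\begin{align}
\frac1\alpha=\frac{S+(N-1)(x^2-1)}{S}=1+(x+1)\tau\geq1+2\tau.
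\end{align}
Because $u\leq\frac1\alpha<u+1$, the second term of \eqref{rate} is bounded using
\begin{align}\label{second}
2u-u(u+1)\alpha=\frac1\alpha-1+\alpha\Big(\frac1\alpha-u\Big)\Big(u+1-\frac1\alpha\Big)\geq2\tau.
\end{align}
The first term of \eqref{rate} equals
\begin{align}\label{first}
\frac{(S-1)/(N-1)}{S/N}=\frac{N}{N-1}\Big(1-\frac1S\Big)\geq\frac{N}{N-1}\big(1-N^{-K}\big)=\frac1C.
\end{align}
Substituting \eqref{second} and \eqref{first} into \eqref{rate} proves the lemma.\hfill$\square$

\end{document}
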